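\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}

\title{The Plateau Problem of Structurally Stressed Chains and Unbounded Minimizers in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Abstract}

A structurally stressed $k$-chain consists of finitely many $k$-simplices in $\R^n$, each carrying a constant symmetric stress matrix that is tangent to it. When $k=1$ it is a system of springs. To compute its mass, we weigh the volume of each simplex by the sum of the absolute values of the eigenvalues of its matrix.

The search for the lightest system of springs goes back to Michell in 1904 \cite{M}. In 2025, Yang \cite{Y} studied a Plateau problem for structurally stressed chains in which the whole matrix-valued boundary is prescribed. Minimizers are obtained there as flat chains inside a large compact set $K$, and as currents in $\R^n$. One would hope that the two problems agree once $K$ is large enough.

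We show that this fails in high dimensions. For every $k\ge1$ and every $n\ge n_0(k)$, we construct a polyhedral boundary in the unit ball with the following properties. It bounds a structurally stressed $k$-chain. Confining the chains to the ball of any radius $R\ge1$ multiplies the least mass by at least
\[\max\Big\{1+\frac cR,\ \frac cR\sqrt{\frac{n}{\log n}}\Big\},\qquad c=c(k)>0 .\]
Every weak limit of a minimizing sequence has mass at least of order $1/R$ outside that ball, so its support is unbounded.

At the end, we show that a power tail is the worst that can happen. For every boundary and in every dimension, the mass of such a limit outside the ball of radius $R$ is $O(R^{-\gamma})$ for some $\gamma(n,k)>0$.

\section{Introduction}

\subsection{Structural $k$-chains in $\R^n$}
We use the definitions of \cite{Y}. Let $1\le k<n$, and let $C_k$ be the space of real polyhedral $k$-chains in $\R^n$. Chains that define the same current are identified, so a degenerate simplex is zero. A {\it stressed $k$-chain} is an element of $Sym_n\otimes C_k$, and $\partial(A\otimes\sigma)=A\otimes\partial\sigma$. If the simplices $\sigma_i$ do not overlap, the mass of $P=\sum A_i\otimes\sigma_i$ is
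\[\M(P)=\sum|A_i|\,\mathcal H^k(\sigma_i),\]
where $|A|$ is the sum of the absolute values of the eigenvalues. This is the construction cost in \cite{Y}. We write $\|P\|$ for the corresponding measure on $\R^n$.

The chain is {\it structurally stressed}, or {\it structural}, if the range of each $A_i$ is tangent to $\sigma_i$. We then call $Q=\partial P$ a {\it structural boundary}. Let $B_R$ be the closed ball of radius $R$ about the origin, and put
\begin{align*}
m(Q)&=\inf\{\M(P): P\text{ is structural},\ \partial P=Q\},\\
m_R(Q)&=\inf\{\M(P): P\text{ is structural},\ \partial P=Q,\ \operatorname{spt}P\subset B_R\},
\end{align*}
with $\inf\emptyset=\infty$. A {\it minimizer} for $Q$ is a weak$^*$ limit $T$, in the space of measures with values in $Sym_n\otimes\bigwedge_k\R^n$, of a minimizing sequence for $m(Q)$. This is how the current in \cite[Corollary 4.2.1]{Y} is produced. Its variation measure for the Euclidean norm is denoted by $|T|$.

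\subsection{The Question of the Compact Set}
Theorem 4.1 of \cite{Y} concerns the least mass inside a compact set, and the remark after it lets that set grow. Clearly $m_R(Q)$ decreases to $m(Q)$. We ask whether the limit is reached at a finite $R$.

For nearby problems the answer is yes. If the chains are not required to be structural, projection onto the convex hull of $\operatorname{spt}Q$ does not increase mass. For the second-order Beckmann problem with a measure as its load, Bo{\l}botowski and Bouchitt\'e \cite[Corollary 1.2]{BB} found minimizers inside the union of the balls whose diameters join two points of the load. Their bound does not depend on the dimension.

For structural chains the answer is no, for every $k$, once $n$ is large in terms of $k$. The precise statements are Theorems \ref{thm:ball} and \ref{thm:tail}. Our boundary condition prescribes matrices, as in \cite{Y0,Y}. The classical Michell problem \cite{BGS} prescribes only forces. A support bound for it is mentioned as open in \cite{BB}, and we make no claim about it.

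\subsection{One Dimensional Example: Moments of Springs}
This subsection is only motivation. For $x,v\in\R^4$ let
\[\nu(x;v)=(x_1v_2-x_2v_1)(x_3v_4-x_4v_3).\]
This is a Killing tensor: it is constant when $x$ moves in the direction $v$. Hence the {\it moment} $\sum\lambda_i\nu(x_i;v_i)$ of $Q=\sum\lambda_i(v_i\otimes v_i)\otimes[x_i]$ is zero whenever $Q$ bounds a finite system of springs.

Carrying a unit moment from radius $r$ to radius $2r$ takes springs of length about $r$ and strength about $r^{-2}$. So carrying it from radius $1$ to radius $R$ should cost about $1-1/R$. Now imagine moments in many different subspaces whose total is zero. By scaling, cancelling them against each other at radius $R$ should cost $\Lambda/R$ for some $\Lambda$. If the subspaces are nearly orthogonal, one expects $\Lambda$ to be large. Then $1-1/R+\Lambda/R$ decreases for ever, and it always pays to postpone the cancellation.

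Since the gain tends to zero, a proof must compute $m(Q)$ with no loss at all. We do this by gluing dual fields on the different subspaces. The main tool is Proposition \ref{prop:ext}.

Lower bounds by dual fields are classical for trusses \cite{M,BGS}. The fact that almost rigid maps of a ball can be far from rigid ones in high dimensions is due to Matou\v{s}kov\'a \cite{Ma}; see also Kalton \cite{K}. Lemma \ref{lem:almost} is a phenomenon of the same kind. Other borrowed arguments are credited where they appear.

\subsection{Stress Forms}
A {\it stress $j$-form} $\omega(x;v;w_1,\dots,w_j)$ is a differential $j$-form in $x$ that depends on a vector $v$ as a quadratic form. The derivative $d$ acts with $v$ fixed. The integral of $\omega$ over $(v\otimes v)\otimes\sigma$ is $\int_\sigma\omega(\cdot\,;v)$, and it extends linearly to stressed chains. For a linear map $L$ we put
\[(L^*\omega)(x;v;w_1,\dots,w_j)=\omega(Lx;Lv;Lw_1,\dots,Lw_j).\]

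A {\it flag} is a pair $(v,\tau)$, where $\tau$ is a unit simple $k$-vector and $v$ is a unit vector in its plane. For a stress $(k-1)$-form let $[d\omega](x)$ be the maximum of $|d\omega(x;v;\tau)|$ over all flags. The spectral theorem and Stokes' theorem give
\begin{equation}\label{eq:stokes}
\Big|\int_{\partial P}\omega\Big|\le\int[d\omega]\,d\|P\|\qquad\text{for structural }P .
\end{equation}
We use this for forms that are locally Lipschitz and smooth away from the origin. Call $\omega$ {\it admissible} if $[d\omega]\le1$. Since $Lv$ lies in the plane of $L\tau$ whenever $L\tau\neq0$, an admissible form satisfies
\begin{equation}\label{eq:pull}
|d(L^*\omega)(x;v;\tau)|\le|Lv|^2\,|L\tau|\qquad\text{for every flag.}
\end{equation}

\section{The Dual Problem}

To bound $m(Q)$ from above, we need to know that forms are the only obstruction to finding light polyhedral chains. The Hahn--Banach theorem provides a functional with no regularity, and this section turns it into a form. Here constants may depend on $n$ and $k$.

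\subsection{Set Up}
Let $\mathcal Z=\partial(Sym_n\otimes C_k)$, and let $\mathcal B\subset\mathcal Z$ be the space of structural boundaries. A linear functional $X$ on $\mathcal Z$ is {\it admissible} if $|X|\le m$ on $\mathcal B$, and {\it rigid} if $X=0$ on $\mathcal B$. Since $m$ is a seminorm on $\mathcal B$, every $Q\in\mathcal B$ has an admissible $X$ with $X(Q)=m(Q)$.

We record $X$ by the quadratic forms
\[c(a_0,\dots,a_k)[v]=X\big((v\otimes v)\otimes\partial[a_0,\dots,a_k]\big).\]
The function $c$ is alternating. It extends linearly to $C_k$ and vanishes on cycles. Let $S(y,\rho)$ be the supremum of $|c|$ over simplices in the closed ball $B(y,\rho)$. Finally let
\[\Pi=\{0\}\cup\{\pm e_i\}\cup\{\pm(e_i+e_j)/\sqrt2: i<j\}.\]

\subsection{Polynomial Approximation}

\begin{lemma}\label{lem:poly}
Let $X$ be admissible. For every ball $B(y,\rho)$ there is an alternating polynomial $p_\rho(a_0,\dots,a_k)$ of degree at most $2k+2$ such that, on simplices in that ball,
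\[|c-p_\rho|\le C\rho^k,\qquad |p_\rho|\le C\max_{(y+\rho\Pi)^{k+1}}|c| .\]
Moreover, $\dim(\mathcal Z/\mathcal B)\le n^2(3n^2)^{k+1}$.
\end{lemma}

\begin{proof}
Fix $a_1,\dots,a_k$ in the ball and put $u(x)=c(x,a_1,\dots,a_k)$. Since $c$ vanishes on $\partial[x,b,a_1,\dots,a_k]$, the difference $u(x)-u(b)$ is a signed sum of values of $c$ on $k$ simplices that contain the edge $[x,b]$. The vector $x-b$ is tangent to all of them. So for $x,b$ in the ball,
\[u(x)[x-b]=u(b)[x-b]+O(\rho^{k+2}).\]
For $z\in\Pi$, the parallelogram law for the quadratic form $u(x)$ now gives
\begin{multline*}
2\rho^2u(x)[z]=u(y+\rho z)[x-y-\rho z]+u(y-\rho z)[x-y+\rho z]\\-2u(y)[x-y]+O(\rho^{k+2}).
\end{multline*}
A quadratic form is determined by its values on $\Pi$. Thus, up to $O(\rho^k)$, $u(x)$ is a linear expression in the values of $u$ on $y+\rho\Pi$, whose coefficients are fixed quadratic polynomials in $(x-y)/\rho$. Apply this to each of the $k+1$ vertices in turn, and antisymmetrize the result. This gives $p_\rho$.

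If $X$ is rigid, there are no error terms, wherever the vertices are. So $c$ is determined by its values on $\Pi^{k+1}$. The rigid functionals form the dual space of $\mathcal Z/\mathcal B$, and $|\Pi|\le3n^2$.
\end{proof}

Write $p_\rho=\sum_jp_\rho^j$, where $p^j_\rho$ is homogeneous of degree $j$ in the variables $a_i-y$. Only $j\ge k$ occurs, because a monomial of lower degree omits two vertices and disappears under antisymmetrization. Let $\|\cdot\|$ be the norm of the vector of coefficients. We compare successive scales as in Campanato \cite{Ca}. Equivalence of norms on polynomials gives
\begin{equation}\label{eq:dyadic}
\|p^j_\rho\|\le C\rho^{-j}\big(S(y,\rho)+\rho^k\big),\qquad\|p^j_{2\rho}-p^j_\rho\|\le C\rho^{k-j}.
\end{equation}
These inequalities use only the bound $|c-p_\rho|\le C\rho^k$.

\begin{lemma}\label{lem:growth}
Let $X$ be admissible.
\begin{itemize}
\item[(i)] If $r\le\rho$, then $S(y,r)\le Cr^k\big(\rho^{-k}S(y,\rho)+\log(2\rho/r)\big)$.
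\item[(ii)] After subtracting a rigid functional, $S(0,\rho)=O(\rho^k\log\rho)$ as $\rho\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), sum \eqref{eq:dyadic} over the dyadic scales between $r$ and $\rho$. The degree $j=k$ produces the logarithm, and the higher degrees produce geometric series.

For (ii), take $y=0$ and let $\rho\to\infty$ through powers of $2$. For $j>k$ the polynomials $p^j_\rho$ converge to some $p^j$, with $\|p^j_\rho-p^j\|\le C\rho^{k-j}$. Also $\|p^k_\rho\|=O(\log\rho)$. Hence $c-\sum_{j>k}p^j=O(\rho^k\log\rho)$ on $B_\rho$. If $J$ is the highest degree present in the sum, then
\[p^J(a_0,\dots,a_k)=\lim_{\lambda\to\infty}\lambda^{-J}c(\lambda a_0,\dots,\lambda a_k).\]
The expression under the limit records a functional that is bounded by $\lambda^{k-J}m$ on $\mathcal B$. So $p^J$ records a rigid functional. Subtract it and repeat.
\end{proof}

\subsection{From Functionals to Forms}
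The next lemma is in the spirit of the representation of flat cochains by forms \cite{Wh}. That theorem does not apply directly, since $X$ is controlled only on structural chains. Fix a smooth radial probability density $\varphi$ supported in $B_1$, and let $\varphi_h=h^{-n}\varphi(\cdot/h)$.

\begin{lemma}\label{lem:form}
Let $X$ be admissible. The average of translates
\[X_h(Z)=\int X(Z+hz)\varphi(z)\,dz\]
is well defined and admissible, and $X_h(Z)\to X(Z)$ as $h\to0$. There is a smooth closed stress $k$-form $\Omega$ with $X_h(\partial P)=\int_P\Omega$ for all stressed $P$. If $S(0,\rho)$ grows polynomially, so do all derivatives of $\Omega$.
\end{lemma}

\begin{proof}
Call a family of $k$-chains $Y_r$ in a bounded set {\it thin} if $Y_r$ is a sum of $O(r^{1-k})$ simplices of diameter $O(r)$. By Lemma \ref{lem:growth}(i), $c(Y_r)=O(r\log(1/r))$, which tends to zero with $r$. If a simplex or a $k$-dimensional box is moved affinely by at most $r$, its boundary changes by the boundary of a thin chain, namely a prism over a subdivision of that boundary. So $c$ is continuous on simplices and on boxes. This proves the first assertion. Let $c_h$ record $X_h$.

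For a set $I$ of $k$ indices, let $F_I(x)$ be the value of $c$ on the oriented box swept out when the coordinates with $i\in I$ run from $0$ to $x_i$, the others being those of $x$. For any box parallel to these $k$ axes, the value of $c$ is the alternating sum of $F_I$ over its vertices. Hence $c_h$ agrees on all coordinate boxes with
\[\Omega=\sum_I\partial_I(F_I*\varphi_h)\,dx_I,\qquad\partial_I=\prod_{i\in I}\partial_i .\]
This form has the stated growth. It is closed because its integral over the boundary of every coordinate $(k+1)$-box is zero.

To pass to a simplex $\sigma$, we deform it onto a grid, as in \cite[4.2]{F}. Subdivide $\sigma$ regularly into simplices of diameter about $r$, and round the vertices to $r\mathbb Z^n$. Up to translation and scaling, only finitely many ordered lattice simplices occur. By induction on dimension, assign to each of them a cubical chain of bounded size, compatibly with $\partial$. This gives a chain map $f$. Coning gives a chain homotopy $D$ from $f$ to the identity, also of bounded size on each small simplex. Then $\sigma-f\sigma-D\partial\sigma$ is a cycle, and $D\partial\sigma$ is thin. Now $c_h$ and $\Omega$ agree on $f\sigma$, vanish on cycles, and tend to zero on thin chains. So they agree on $\sigma$.
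\end{proof}

To find primitives of $\Omega$, put
\[\Omega_r(x)=\int\Omega(x+rz)\varphi(z)\,dz,\qquad\Theta_r(x)=\int\iota_z\Omega(x+rz)\varphi(z)\,dz,\]
where $\iota_z$ is interior multiplication. Let $S_h$ be the function $S$ of $X_h$. Then
\begin{equation}\label{eq:homotopy}
\partial_r\Omega_r=d\Theta_r,\qquad|\nabla^j\Omega_r(x)|+|\nabla^j\Theta_r(x)|\le C_j\,r^{-k-j}S_h(x,r).
\end{equation}
The identity is Cartan's formula. For the inequality, define $F_I$ as above, but for $c_h$ and with $x$ as the origin. On $B(x,r)$ we have $\Omega_I=\partial_IF_I$ and $|F_I|\le CS_h(x,r)$. Now move all derivatives onto the kernel.

\section{One Subspace}

Let $V=\R^{k+3}$. In this section and the next, constants depend only on $k$, unless they carry the subscript $n$.

\subsection{Odd Forms}
A diagonal matrix $g$ with entries $\pm1$ acts on stressed chains in $V$ by $g(A\otimes\sigma)=gAg\otimes g\sigma$. It also acts on forms and on functionals. We call an object {\it odd} if every such $g$ multiplies it by $\det g$. Averaging with the weights $\det g$ gives the odd part of an object, and this preserves admissibility.

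An odd monomial involves all $k+3$ coordinates. Counting degrees, with two for $v$, we get three facts:
\begin{itemize}
\item[(a)] an odd polynomial $p(a_0,\dots,a_k)[v]$ has no terms of degree $k$ in the $a_i$;
\item[(b)] a smooth odd stress $k$-form vanishes at the origin;
\item[(c)] a smooth odd stress $(k-1)$-form vanishes at the origin together with its gradient.
\end{itemize}

\begin{lemma}\label{lem:nu}
There is an odd stress $(k-1)$-form $\nu$ on $V$, homogeneous quadratic in $x$, with $[d\nu]=0$. There is an odd $Q_0\in\mathcal Z$ in the unit ball of $V$ with $\int_{Q_0}\nu=1$.
\end{lemma}

\begin{proof}
Let $\xi=dx_3\wedge\dots\wedge dx_{k+3}$ and
\[\nu(x;v;w_1,\dots,w_{k-1})=(x_1v_2-x_2v_1)\,\xi(v,x,w_1,\dots,w_{k-1}).\]
This form is odd. It does not change when a multiple of $v$ is added to $x$, and it vanishes when some $w_i$ equals $v$. Hence $d\nu$ vanishes on flags. At $x=e_1$ and $v=e_2+e_3$ we have $d\nu=k\,\iota_{e_3}\xi\ne0$. So some stressed simplex $P$ in the unit ball has $\int_{\partial P}\nu=1$. Let $Q_0$ be the odd part of $\partial P$.
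\end{proof}

Let $\mathcal O$ be the set of smooth, odd, admissible stress $(k-1)$-forms on $V$ whose derivatives grow polynomially and which satisfy
\begin{equation}\label{eq:holder}
|\omega(x)-\omega(y)|\le C_0\,|x-y|^{3/4}(|x|+|y|)^{1/4}.
\end{equation}
In particular $|\omega(x)|\le C_0|x|$. The constant $C_0$ is fixed by the next proposition. Define
\[m_0=\sup_{\omega\in\mathcal O}\int_{Q_0}\omega .\]
Then $m_0<\infty$. Also $m_0>0$, since a small multiple of a radial cutoff of $\nu$ lies in $\mathcal O$.

\begin{proposition}\label{prop:dual}
If $C_0$ is large enough, then $X(Q_0)\le m_0$ for every admissible functional $X$ on $V$ with $S(0,\rho)=o(\rho^{k+1})$ as $\rho\to\infty$.
\end{proposition}

\begin{proof}
Since $Q_0$ is odd, we may replace $X$ by its odd part. By Lemma \ref{lem:form} we may then replace it by $X_h$. So $X$ is given by a smooth odd form $\Omega$.

Take $y=0$ in Lemma \ref{lem:poly}, and replace each $p_\rho$ by its odd part. Then $p_\rho^k=0$ by (a). For $j>k$, the first inequality in \eqref{eq:dyadic} shows that $p^j_\rho\to0$ as $\rho\to\infty$, and the second then gives $\|p^j_\rho\|\le C\rho^{k-j}$. Therefore $S(0,\rho)\le C\rho^k$ for all $\rho>0$. Lemma \ref{lem:growth}(i), with $\rho=|x|+r$, yields
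\[S(x,r)\le Cr^k\log(2+|x|/r).\]
We insert this in \eqref{eq:homotopy}. For $|x|\le r$, facts (b) and (c) improve the result to
\[|\Omega_r(x)|\le C|x|/r,\qquad|\Theta_r(x)|\le C|x|^2/r^2,\qquad|\nabla\Theta_r(x)|\le C|x|/r^2 .\]
So $\omega=-\int_0^\infty\Theta_r\,dr$ converges with all its derivatives. It is odd, its derivatives grow polynomially, and $d\omega=\Omega$. It is admissible because $X$ is.

Let $\rho=|x|+|y|$ and $l=|x-y|\le\rho$. Then
\[|\omega(x)-\omega(y)|\le C\int_0^\rho\min\Big(1,\frac lr\Big)\Big(\frac\rho r\Big)^{1/4}dr+C\int_\rho^\infty\frac{l\rho}{r^2}\,dr\le Cl^{3/4}\rho^{1/4}.\]
We take this last constant as $C_0$. Then $\omega\in\mathcal O$ and $X(Q_0)=\int_{Q_0}\omega$.
\end{proof}

\subsection{Gaussian Smoothing}
From now on $Z$ is a standard Gaussian vector in $V$, and $\omega_s(y)=\E\,\omega(y+sZ)$.

\begin{lemma}\label{lem:gauss}
Let $\omega\in\mathcal O$ and $s>0$.
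\begin{itemize}
\item[(i)] For a polynomial $q$, the function $f(y,s)=\E[q(Z)\omega(y+sZ)]$ satisfies
\[|f-\omega(y)\E q|+s|\nabla_{y,s}f|+s^2|\nabla^2_{y,s}f|\le C_q\,s^{3/4}(|y|+s)^{1/4}.\]
\item[(ii)] If $|y|\le s$, then $|\omega_s(y)|\le C|y|$ and $|\nabla_{y,s}\omega_s(y)|\le C|y|/s$.
\item[(iii)] If $|y|\le\Lambda s$, then $[d\omega_s](y)\le1-b_\Lambda$, where $b_\Lambda>0$ depends only on $\Lambda$ and $k$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $f$ is a convolution whose kernel has integral $\E q$, so the derivatives of the kernel have integral zero. Subtract the constant $\omega(y)$ and use \eqref{eq:holder}. This proves (i).

By (c), $\omega_s$ and $\nabla_{y,s}\omega_s$ vanish at $y=0$. By (i), the second derivatives are at most $C/s$ for $|y|\le s$. This proves (ii).

For (iii), fix a flag and a sign. The function $z\mapsto1\pm d\omega(sz;v;\tau)$ takes values in $[0,2]$. Its Gaussian mean is $1$, because $d\omega_s(0)=0$. So its Gaussian integral over the centered ball of measure $3/4$ is at least $1/2$. On that ball, the Gaussian density centered at $y/s$ is at least a constant $2b_\Lambda$ times the standard one.
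\end{proof}

\subsection{Extension without Loss}
Let $V\subset\R^n$, with orthogonal projection $\pi$. Write $x'=\pi x$ and $x''=x-x'$. The form $\pi^*\omega$ is an admissible extension of $\omega$, but it leaves no room for other forms. An ordinary cutoff can destroy admissibility where $[d\omega]=1$. We first create some room by averaging over random oblique projections.

\begin{proposition}\label{prop:ext}
There are constants $0<\delta<\theta\le1/10$ and $0<\kappa\le\eta/4\le1/8$, depending only on $k$, with the following property. Every $\omega\in\mathcal O$ is the restriction to $V$ of a stress $(k-1)$-form $\hat\omega$ on $\R^n$, locally Lipschitz and smooth away from $0$, such that for all $x\ne0$ and all flags:
\begin{itemize}
\item[(i)] $|d\hat\omega(x;v;\tau)|\le1$.
\item[(ii)] If $|x''|\ge\delta|x|/2$, then $|d\hat\omega(x;v;\tau)|\le(1-\kappa)|v'|^2+\frac\eta4|v''|^2$. The last term can be dropped if $|x''|\ge2\theta|x|$.
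\item[(iii)] If $|x'|\le3\theta|x|$, then $|d\hat\omega(x;v;\tau)|\le(1-\eta/2)|v'|^2$.
\item[(iv)] If $|x'|\le\delta|x|$, then $\hat\omega(x)=0$.
\end{itemize}
\end{proposition}

\begin{proof}
We choose a small $\varepsilon$, put $\theta=\varepsilon^{5/4}$, and then choose $\eta,\delta,\kappa$ in this order. The set $\mathcal O$ is invariant under $\omega(x)\mapsto\omega(\lambda x)/\lambda$, and the construction commutes with this scaling. So we make all estimates at $|x|=1$. Put $r=|x''|/|x|$. Fix a flag, and let $t$ be the maximum of $|w''|$ over unit vectors $w$ in the plane of $\tau$. By \eqref{eq:pull},
\begin{equation}\label{eq:proj}
|d\pi^*\omega|\le(1-t^2/2)|v'|^2 .
\end{equation}

\medskip\noindent{\bf Step 1: Random projections.} Let $G:V^\perp\to V$ have independent standard Gaussian entries. Put
\[Lx=x'+\varepsilon Gx'',\qquad\tilde\omega=\E\,L^*\omega .\]
The form $\tilde\omega$ is smooth and restricts to $\omega$ on $V$. Take an orthonormal basis $w_1,\dots,w_k$ of the plane of $\tau$ with $|w_1''|=t$. Hadamard's inequality gives $|L\tau|\le\prod(1+|Lw_i|^2)/2$. So $|Lv|^2|L\tau|$ is at most
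\[|v'+\varepsilon Gv''|^2\prod_{i=1}^k\Big(1-\tfrac12|w_i''|^2+\varepsilon\langle w_i',Gw_i''\rangle+\tfrac12\varepsilon^2|Gw_i''|^2\Big).\]
Expand in $G$. The constant term is at most $(1-t^2/2)|v'|^2$, and the linear terms have mean zero. Each $Gz''$ has the law of $|z''|Z$. By H\"older's inequality, the other terms have mean at most $C\varepsilon^2(t|v'|+|v''|)^2$, with $C$ independent of $n$. For small $\varepsilon$, \eqref{eq:pull} now gives
\begin{equation}\label{eq:tilde}
|d\tilde\omega|\le(1-t^2/4)|v'|^2+\tfrac14|v''|^2 .
\end{equation}

\medskip\noindent{\bf Step 2: The tangential part.} Let $s=\varepsilon|x''|$ and
\[\omega^\flat(x;v;w_1,\dots,w_{k-1})=\omega_s(x';v';w_1',\dots,w_{k-1}').\]
Suppose $r>0$. The derivative $d\omega^\flat$ is the sum of $\pi^*d\omega_s$ and $\varepsilon\,d|x''|\wedge\pi^*\partial_s\omega_s$. On the plane of $\tau$, the covector $d|x''|$ has norm at most $t$. By Lemma \ref{lem:gauss}(i) and (iii),
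\begin{equation}\label{eq:flat}
|d\omega^\flat|\le\big(1-b(r)+C\varepsilon s^{-1/4}t\big)|v'|^2 .
\end{equation}
Here $b(r)\in(0,1/2]$ is nondecreasing in $r$, and depends otherwise only on $k$ and $\varepsilon$.

Next we estimate $\psi=\tilde\omega-\omega^\flat$. View $\omega$ as multilinear in the $k+1$ slots $v,v,w_1,\dots,w_{k-1}$, and expand each $Lz=z'+\varepsilon Gz''$. Then $\psi$ consists of the terms in which $\varepsilon Gz''$ is chosen in $j\ge1$ slots. Put $e=x''/|x''|$ and $Z=Ge$, so that $Lx=x'+sZ$. The vectors $Gz''-\langle z'',e\rangle Z$ are jointly Gaussian and independent of $Z$. Their covariances are $\langle z_1'',z_2''\rangle-\langle z_1'',e\rangle\langle z_2'',e\rangle$ times the identity. Averaging over them first, we write $\psi$ as a sum of at most $C$ terms
\[\varepsilon^j\,f(x',s)\,W(e;v,w_1,\dots,w_{k-1}).\]
Here $f$ is a component of a function from Lemma \ref{lem:gauss}(i), with $q$ in a finite list depending only on $k$. The factor $W$ is a product of coordinates of the $z'$ and of inner products $\langle z'',e\rangle$ and $\langle z_1'',z_2''\rangle$, and it contains at least one inner product. If $j=1$, then $q$ is a coordinate function, so $\E q=0$.

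For unit vectors in the plane of $\tau$ we have $|W|\le t$ and $|\nabla_xW|\le Ct/r$. Also $|f|\le C$ and $|\nabla_xf|\le Cs^{-1/4}$, and $|f|\le Cs^{3/4}$ when $j=1$. Since $s=\varepsilon r$, it follows that on such vectors
\begin{equation}\label{eq:psi}
|\nabla_x\psi|+|\psi|/r\le C\big(\varepsilon s^{-1/4}+\varepsilon^2/r\big)t .
\end{equation}

\medskip\noindent{\bf Step 3: Removing the other parts.} Let $\zeta(r)\in[0,1]$ be smooth, equal to $1$ for $r\le\theta$ and to $0$ for $r\ge2\theta$, with $|\zeta'|\le C/r$. Put $\beta=\omega^\flat+\zeta\psi$. By \eqref{eq:flat}, \eqref{eq:psi} and $|v'|^2+|v''|^2=1$,
\begin{equation}\label{eq:beta}
|d\beta|\le\big(1-b(r)+\Gamma(r)t\big)|v'|^2+\Gamma(r)t\,|v''|^2,
\end{equation}
where $\Gamma(r)=C(\varepsilon^{3/4}r^{-1/4}+\varepsilon^2/r)$. The last term of \eqref{eq:beta} is absent for $r\ge2\theta$.

We have $\Gamma(\theta)=C(\varepsilon^{7/16}+\varepsilon^{3/4})$. If $|x'|\le3\theta$, then $r\ge1/2$, $\beta=\omega^\flat$, and $|x'|/s\le6\varepsilon^{1/4}$. By Lemma \ref{lem:gauss}(ii), we can therefore fix $\varepsilon$ so small that $\theta\le1/10$, $\Gamma(\theta)\le1/4$, and
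\begin{equation}\label{eq:far}
|d\beta|\le\tfrac14|v'|^2,\qquad|\beta|\le C|x'||v'|^2\qquad\text{when }|x'|\le3\theta .
\end{equation}

The error $\Gamma t$ in \eqref{eq:beta} may exceed the gain $b$. To absorb it, let $\eta=b(\theta)$ and
\[\beta_1=(1-\eta)\pi^*\omega+\eta\beta .\]
For $r\ge\theta$, \eqref{eq:proj} and \eqref{eq:beta} give
\begin{align}
|d\beta_1|&\le\big(1-t^2/4-\eta^2+\eta t/4\big)|v'|^2+\tfrac\eta4|v''|^2\notag\\
&\le(1-\eta^2/2)|v'|^2+\tfrac\eta4|v''|^2,\label{eq:mix}
\end{align}
again without the last term for $r\ge2\theta$. For $r\le\theta$ we have $\beta=\tilde\omega$, so $|d\beta_1|\le|v'|^2+\frac\eta4|v''|^2\le1$ by \eqref{eq:tilde}.

\medskip\noindent{\bf Step 4: Cutting off.} When $|x'|\le3\theta$, \eqref{eq:far} gives
\[|d\beta_1|\le(1-3\eta/4)|v'|^2,\qquad|\beta_1|\le C_1|x'||v'|^2 .\]
The gradient of $\log(|x|/|x'|)$ has norm at most $2/|x'|$. So for small enough $\delta<\theta$ there is a smooth function $\zeta_1\in[0,1]$ of this logarithm that equals $1$ for $|x'|\ge3\theta|x|$, equals $0$ for $|x'|\le\delta|x|$, and has $|\nabla\zeta_1|\le\eta/(4kC_1|x'|)$. Define $\hat\omega=\zeta_1\beta_1$. Then (i), (iii) and (iv) hold. By \eqref{eq:mix} and (iii), so does (ii) for $r\ge\theta$, provided $\kappa\le\eta^2/2$.

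The forms $\pi^*\omega$, $\tilde\omega$ and $\omega^\flat$ are locally Lipschitz and vanish at the origin, and the cutoffs are homogeneous of degree zero. Hence $\hat\omega$ has the stated regularity.

\medskip\noindent{\bf Step 5: The range $\delta/2\le r\le\theta$.} Put $b_1=b(\delta/2)$ and $t_1=b_1/(2\Gamma(\delta/2))$. Use \eqref{eq:beta} if $t\le t_1$, and \eqref{eq:tilde} if $t>t_1$. In both cases
\[|d\beta|\le(1-b_2)|v'|^2+\tfrac14|v''|^2,\qquad b_2=\min(b_1/2,\ t_1^2/4).\]
So (ii) holds with $\kappa=\min(\eta b_2,\ \eta^2/2)$. This is at most $\eta/4$ because $\eta\le1/2$.
\end{proof}

\section{The Plateau Problem}

We now place copies of $Q_0$ in so many nearly orthogonal subspaces that some combination of them must be a structural boundary.

\subsection{Many Subspaces}
Let $N=n^2(3n^2)^{k+1}+1$. The proof of the next lemma is the usual one for restricted isometries of random sign matrices \cite{BDDW}.

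\begin{lemma}\label{lem:subspaces}
Let $\mu=C\sqrt{\log n/n}$, with $C$ large. For large $n$ there are subspaces $V_1,\dots,V_N\subset\R^n$ of dimension $k+3$, with orthogonal projections $\pi_\alpha$, such that $\|\pi_\alpha\pi_{\alpha'}\|\le\mu$ for $\alpha\ne\alpha'$. They can be chosen so that for every $x\ne0$, every $\varrho\ge\mu$ and every unit vector $v$,
\begin{equation}\label{eq:frame}
\sum_{\alpha:\ |\pi_\alpha x|\ge\varrho|x|}|\pi_\alpha v|^2\le\min\big(16,\ 1+16\mu/\varrho^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $l=\lfloor n/(k+3)\rfloor$. Choose $z_1,\dots,z_N$ independently and uniformly in $\{\pm l^{-1/2}\}^l$, and put $V_\alpha=V\otimes z_\alpha\subset V\otimes\R^l\subset\R^n$. Then $\|\pi_\alpha\pi_{\alpha'}\|=|\langle z_\alpha,z_{\alpha'}\rangle|$. By Hoeffding's inequality, the first assertion fails with probability at most $N^2e^{-\mu^2l/2}<1/2$.

For a set $J$ of indices, $\|\sum_J\pi_\alpha\|$ is the norm of the Gram matrix of $(z_\alpha)_{\alpha\in J}$. If $\sum a_\alpha^2=1$, the coordinates $Y_i$ of $l^{1/2}\sum a_\alpha z_\alpha$ are independent. Their even moments are at most the Gaussian ones, so $\E e^{Y_i^2/4}\le\sqrt2$. Hence $|\sum a_\alpha z_\alpha|\ge2$ has probability at most $e^{-l}2^{l/2}\le e^{-l/2}$.

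Let $s=\lfloor l/(4\log5N)\rfloor$. The unit sphere of $\R^s$ has a $1/2$-net with at most $5^s$ points. So, outside an event of probability $(5N)^se^{-l/2}\le e^{-l/4}$, we have $\|\sum_J\pi_\alpha\|\le16$ for all $J$ with $|J|\le s$. Fix vectors with both properties. If $C$ is large, then $s\mu^2>16$.

Let $J$ be the index set in \eqref{eq:frame}. Any subset $J_1\subset J$ with $|J_1|\le s$ satisfies $|J_1|\varrho^2\le16$. Therefore $|J|<s$ and $|J|\le16/\varrho^2$. This gives the bound $16$. The absolute row sums of the Gram matrix give the bound $1+|J|\mu$.
\end{proof}

Choose $n_0(k)$ so that for $n\ge n_0(k)$ the lemma applies and $16\mu/\delta^2\le\kappa/2$. In particular $\mu\le\delta/2$. Identify each $V_\alpha$ isometrically with $V$, and let $Q_\alpha$ be the copy of $Q_0$ in $V_\alpha$. By Lemma \ref{lem:poly}, the $Q_\alpha$ are linearly dependent modulo $\mathcal B$. So there is a structural boundary
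\begin{equation}\label{eq:Q}
Q=\sum_{\alpha=1}^N\lambda_\alpha Q_\alpha,\qquad\sum_{\alpha=1}^N|\lambda_\alpha|=1 .
\end{equation}
It is polyhedral and lies in $B_1$. Let $\epsilon_\alpha$ be the sign of $\lambda_\alpha$, and let
\[U=\{x\ne0:\operatorname{dist}(x,V_\alpha)\ge\delta|x|/2\text{ for all }\alpha\}.\]
We will use that
\begin{equation}\label{eq:near}
|\pi_\alpha x|\le\operatorname{dist}(x,V_{\alpha'})+\mu|x|\qquad\text{for }\alpha\ne\alpha'.
\end{equation}

\begin{proposition}\label{prop:exact}
We have $m(Q)=m_0$. Every structural $P$ with $\partial P=Q$ satisfies
\[\M(P)\ge m(Q)+\frac\kappa2\,\|P\|(U).\]
\end{proposition}

\begin{proof}
Take an admissible $X$ on $\R^n$ with $X(Q)=m(Q)$. Rigid functionals vanish on $Q$, so by Lemma \ref{lem:growth}(ii) we may assume that $S(0,\rho)=o(\rho^{k+1})$. Proposition \ref{prop:dual}, applied to the restrictions of $\pm X$ to $V_\alpha$, gives $|X(Q_\alpha)|\le m_0$. Thus $m(Q)\le m_0$.

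Conversely, let $\omega\in\mathcal O$. Let $\hat\omega_\alpha$ be its extension from $V_\alpha$ given by Proposition \ref{prop:ext}, and put $\Phi=\sum\epsilon_\alpha\hat\omega_\alpha$. By (iv) and \eqref{eq:near}, $\hat\omega_\alpha$ vanishes on the other subspaces. So $\int_Q\Phi=\int_{Q_0}\omega$.

Fix $x\ne0$ and a flag $(v,\tau)$. Only the indices with $|\pi_\alpha x|\ge\delta|x|$ contribute to $d\Phi(x)$. By \eqref{eq:frame}, the sum of $|\pi_\alpha v|^2$ over them is at most $1+\kappa/2$. Let $V_{\alpha'}$ be a subspace nearest to $x$, at distance $r|x|$.

\smallskip\noindent{\bf Case 1} If $r<\delta/2$, only $\alpha'$ contributes, by \eqref{eq:near}. So $|d\Phi|\le1$ by (i).

\smallskip\noindent{\bf Case 2} If $\delta/2\le r<2\theta$, then (ii) applies to $\alpha'$. By \eqref{eq:near}, (iii) applies to all other indices. With $p=|\pi_{\alpha'}v|^2$ we get
\begin{align*}
|d\Phi|&\le(1-\kappa)p+\tfrac\eta4(1-p)+\big(1-\tfrac\eta2\big)\big(1-p+\tfrac\kappa2\big)\\
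&\le(1-\kappa)p+\big(1-\tfrac\eta4\big)(1-p)+\tfrac\kappa2\ \le\ 1-\tfrac\kappa2 .
\end{align*}

\smallskip\noindent{\bf Case 3} If $r\ge2\theta$, then (ii) applies to every index without its last term. So $|d\Phi|\le(1-\kappa)(1+\kappa/2)\le1-\kappa/2$.

\smallskip
Now \eqref{eq:stokes} gives $\int_{Q_0}\omega\le\M(P)-\frac\kappa2\|P\|(U)$. Taking the supremum over $\omega$, we obtain $\M(P)\ge m_0+\frac\kappa2\|P\|(U)$. Together with $m(Q)\le m_0$, this proves both assertions.
\end{proof}

So a nearly optimal chain has very little mass in $U$. On the other hand, the moments of the $Q_\alpha$ can only cancel by crossing $U$. The following forms detect this. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\mu\le\varrho\le\delta$ put
\[\nu_\varrho=\sum_\alpha\epsilon_\alpha\,\chi\Big(\frac{|\pi_\alpha x|}{\varrho|x|}\Big)\,\pi_\alpha^*\nu .\]

\begin{lemma}\label{lem:almost}
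We have $\int_Q\nu_\varrho=1$ and $[d\nu_\varrho](x)\le C\varrho|x|$. Moreover, $[d\nu_\delta]=0$ outside $U$.
\end{lemma}

\begin{proof}
On $V_\alpha\setminus\{0\}$, the cutoff with index $\alpha$ equals $1$ and the others vanish. So $\int_Q\nu_\varrho=\sum|\lambda_\alpha|=1$.

The form $d\pi_\alpha^*\nu$ vanishes on flags, so only the derivatives of the cutoffs contribute to $[d\nu_\varrho]$. The gradient of the $\alpha$th cutoff is at most $C/(\varrho|x|)$, and it vanishes unless $\varrho|x|\le|\pi_\alpha x|\le2\varrho|x|$. There $|\pi_\alpha^*\nu|\le C\varrho^2|x|^2|\pi_\alpha v|^2$. Summing with \eqref{eq:frame} gives the bound.

Let $\varrho=\delta$ and let $x\ne0$ lie outside $U$. By \eqref{eq:near}, one cutoff equals $1$ near $x$ and the others vanish near $x$.
\end{proof}

\subsection{Chains in a Compact Set}

\begin{theorem}\label{thm:ball}
For every $k\ge1$ there are $n_0(k)$ and $c=c(k)>0$ with the following property. If $n\ge n_0(k)$, the polyhedral structural boundary $Q$ in \eqref{eq:Q} lies in the unit ball of $\R^n$, has $m(Q)>0$, and satisfies
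\[\frac{m_R(Q)}{m(Q)}\ge\max\Big\{1+\frac cR,\ \frac cR\sqrt{\frac n{\log n}}\Big\}\qquad\text{for all }R\ge1 .\]
In particular, the least mass inside any compact set is strictly larger than $m(Q)$.
\end{theorem}

\begin{proof}
Let $P$ be a structural chain in $B_R$ with $\partial P=Q$. Apply \eqref{eq:stokes} to $\nu_\delta$ and to $\nu_\mu$. By Lemma \ref{lem:almost},
\[1\le CR\,\|P\|(U),\qquad1\le C\mu R\,\M(P).\]
Now use Proposition \ref{prop:exact}, and recall that $m(Q)=m_0$ is a positive number depending only on $k$.
\end{proof}

\subsection{Currents}

\begin{theorem}\label{thm:tail}
Let $n\ge n_0(k)$ and let $Q$ be as in Theorem \ref{thm:ball}. There is $c_n>0$ such that every minimizer $T$ for $Q$ satisfies
\[|T|\big(\{R\le|x|\le2R\}\big)\ge\frac{c_n}R\qquad\text{for all }R\ge1 .\]
Hence $T$ has unbounded support, and $\int|x|\,d|T|=\infty$.
\end{theorem}

\begin{proof}
Let $P_j\to T$ be a minimizing sequence. By Proposition \ref{prop:exact}, $\|P_j\|(U)\to0$. Take a smooth $f$ with values in $[0,1]$ that equals $1$ on $B_R$, vanishes outside $B_{2R}$, and has $|\nabla f|\le2/R$. Then
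\[1=\int_Qf\nu_\delta=\int_{P_j}f\,d\nu_\delta+\int_{P_j}df\wedge\nu_\delta .\]
By Lemma \ref{lem:almost}, the first term has absolute value at most $CR\|P_j\|(U)$, which tends to zero. So $T(df\wedge\nu_\delta)=1$. The form $df\wedge\nu_\delta$ is supported in the given shell, and its norm is at most $C_nR$. For the last assertion, sum over dyadic shells.
\end{proof}

\noindent{\bf Remark} The flat chains of \cite{Y} have compact support, so no minimizing sequence for $m(Q)$ converges to one of them.

\medskip
\noindent{\bf Remark} The section on currents in \cite{Y} uses the operator norm of the matrices. For $k=1$ the two norms agree on structural chains, so both theorems hold for it as well. For $k\ge2$ they differ by a factor of at most $k$. The second lower bound in Theorem \ref{thm:ball} then carries over, but we do not claim the first one or Theorem \ref{thm:tail}.

\section{A Proposition in the Other Direction}

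It remains to see how heavy the tail of a minimizer can be in general. Here constants again depend on $n$ and $k$. We begin with an isoperimetric inequality.

\begin{lemma}\label{lem:iso}
A structural boundary $Y$ in the cube $[-\rho,\rho]^n$ satisfies $m(Y)\le C\rho\,\M(Y)$.
\end{lemma}

\begin{proof}
By scaling we may take $\rho=1$. Let $X$ be admissible with $X(Y)=m(Y)$. Put $\rho_0=\sqrt n+2$. Let $W$ be the finite-dimensional space spanned by the chains $A\otimes\partial\sigma$, where $\sigma$ has its vertices in $\rho_0\Pi$. Fix a complement $W_1$ of $W\cap\mathcal B$ in $W$. Since $W_1\cap\mathcal B=0$, some rigid functional agrees with $X$ on $W_1$, and we subtract it. Now $X=0$ on $W_1$ and $|X|\le m$ on $W\cap\mathcal B$, so $X$ has norm at most $C$ on $W$.

Lemma \ref{lem:poly} gives $S(0,\rho_0)\le C$. By Lemma \ref{lem:growth}(i), $S_h(x,r)\le Cr^k\log(2/r)$ for $x$ in the cube and $h,r\le1$. Let $\Omega$ represent $X_h$. By \eqref{eq:homotopy},
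\[\Omega=\Omega_1-d\int_0^1\Theta_r\,dr,\]
and both $\Omega_1$ and the integral are bounded by $C$ on the cube. The cone construction gives a bounded primitive of the closed form $\Omega_1$. Hence $X_h(Y)\le C\,\M(Y)$. Let $h\to0$.
\end{proof}

\begin{proposition}
For all $1\le k<n$ there is $\gamma>0$ with the following property. If $Q$ is any structural boundary in $[-1,1]^n$ and $T$ is a minimizer for $Q$, then
\[|T|\big(\R^n\setminus[-R,R]^n\big)\le R^{-\gamma}\,m(Q)\qquad\text{for all }R\ge1 .\]
\end{proposition}

\begin{proof}
Let $P_j\to T$ be a minimizing sequence, and put $e_j=\M(P_j)-m(Q)$. For $\rho>1$, let $f_j(\rho)$ be the mass of the part of $P_j$ outside $[-\rho,\rho]^n$. This part is a structural chain, and its boundary $Y$ lies on the surface of the cube. The coarea inequality gives $\M(Y)\le-f_j'(\rho)$ for almost every $\rho$.

We can replace this part by any structural chain with boundary $Y$ and obtain a competitor. So by Lemma \ref{lem:iso},
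\[f_j(\rho)-e_j\le m(Y)\le-C\rho f_j'(\rho).\]
Let $\gamma=1/C$. Since $f_j$ is nonincreasing, it follows that $\rho^\gamma(f_j(\rho)-e_j)$ is nonincreasing. Hence $f_j(R)\le e_j+R^{-\gamma}\M(P_j)$. Finally, $|P_j|\le\|P_j\|$, and the variation on an open set is weak$^*$ lower semicontinuous.
\end{proof}

\section{Conclusion}

In high dimensions, the compact set in the Plateau problem for structural chains cannot be made harmless, even for springs and even for polyhedral boundaries. The tail of a minimizer always decays like some power of $R$, and our example shows that it can be as large as a multiple of $1/R$.

We have not determined the best exponent. Our threshold $n_0(k)$ is very large, and we have not computed it. We do not know whether unbounded minimizers occur in $\R^2$ or $\R^3$. The construction also says nothing about the classical Michell problem. The conserved quantities there are force and torque, which grow at most linearly and cannot be carried to infinity at a finite cost.

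\end{document}
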